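\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cas}{Cas}

\begin{document}

\title{A Square-Root Law for Spectral Inference in Hidden semi-Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a hidden semi-Markov model (HSMM) with $n$ states and maximum state persistence $m$, the spectral algorithm of Melnyk and Banerjee needs a set of observations whose joint distribution, given the state and its remaining duration, has rank $nm$. They stated that $1+\lceil\log_n m\rceil$ non-consecutive observations always suffice. In this paper, we ask how many are needed if the observations may be placed anywhere. For every $n\ge3$ the worst-case answer is $\Theta(\sqrt m)$. Under their assumptions, $\sqrt{8m}$ observations suffice for every model, and there is an explicit model for which no $\frac12\sqrt m$ observations suffice, however far apart. The obstruction is arithmetic. If no ratio of distinct eigenvalues of the latent chain is a root of unity, then $1+\lceil\log_2 m\rceil$ observations suffice, and this bound is attained for every $n\ge2$. The base $n$ is correct for almost all models.
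\end{abstract}

\section{Introduction}
\label{sec:intro}

In a hidden semi-Markov model (HSMM), each visit to a latent state lasts for a random time whose distribution is a parameter of the model~\cite{yu10}. If there are $n$ states and a visit lasts at most $m$ steps, the model is a hidden Markov model (HMM) on the $nm$ pairs formed by a state and its remaining duration. A single observation depends on the state only. The remaining duration therefore has to be read from several observations together.

Spectral algorithms compute the probability of a sequence directly from moments of the data. They were developed for HMMs in~\cite{hkz12}, building on observable operator models~\cite{jaeger00}, and for latent junction trees in~\cite{parikh12}. Melnyk and Banerjee~\cite{mb14} specialized this framework to HSMMs. Their algorithm inverts the joint probability table of $\ell$ past and $\ell$ future observations. The table must have rank $nm$, and its size is exponential in $\ell$. They observed that $m$ consecutive observations on each side are enough. They then proposed to skip observations, and their main theorem states that a particular set of $1+\lceil\log_n m\rceil$ times is enough for every model satisfying three non-degeneracy assumptions.

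For HMMs, the corresponding question has been studied for windows of consecutive observations~\cite{allman09,huang16,sharan17}. In particular, \cite{huang16} showed that a logarithmic window suffices for generic HMMs and gave an example that needs a linear one. These results do not settle the HSMM question. HSMMs form a null set among HMMs, and the freedom to skip observations changes the problem.

The theorem of~\cite{mb14} turns out to be false as stated. However, the failure of one set of times says little about the others. In this paper, we ask for the smallest number of observations that achieves rank $nm$ when their times can be chosen freely, with unbounded gaps and with knowledge of the model. We are not aware of earlier work on this quantity beyond the upper bound $m$ and the counting lower bound $1+\lceil\log_n m\rceil$. We make two main contributions:
\begin{itemize}
\item We show that for every $n\ge3$ the worst case lies between $\frac12\sqrt m$ and $\sqrt{8m}$. Skipping observations thus gives a quadratic saving for every model, and for some models it cannot give more. The upper bound uses an explicit set of times with one integer parameter, which can be drawn at random without knowing the model.
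\item We show that the number is logarithmic unless the latent chain is \emph{resonant}, meaning that two distinct eigenvalues have a ratio that is a root of unity. Over non-resonant models the worst case is exactly $1+\lceil\log_2m\rceil$, whatever the number of states. For almost all models the number is exactly $1+\lceil\log_nm\rceil$.
\end{itemize}

Several of our tools come from other areas. Root-of-unity ratios are a known obstruction to observing a linear system from irregular samples; see the eigenvalue cycles of~\cite{park13}. Our non-resonant argument resembles the use of folded Wronskians to build dimension expanders~\cite{gk16,fg15}. Our upper bound combines the baby-step giant-step pattern of~\cite{shanks71} with the principle that a polynomial identity holding for all positive powers of an invertible matrix also holds for its negative powers, as used in~\cite{djk05}.

All our results concern the exact rank of the population table for one set of times, which is the object used in~\cite{mb14}. They are not lower bounds for arbitrary estimators, and they give no bounds on singular values or sample size.

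Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:inference} relates the rank condition to inference. Sections~\ref{sec:worst} and~\ref{sec:nonres} contain the worst-case and non-resonant analyses, and Section~\ref{sec:conclusion} concludes. Supporting proofs are in the Appendix.

\section{Notation and Preliminaries}
\label{sec:notation}

This section collects the facts about power series and exponential polynomials that we use.

\textbf{Power Series} All power series are formal. We write $[\phi]_m$ for the polynomial obtained by deleting the terms of degree at least $m$ from $\phi$. The space of real polynomials of degree less than $m$, with multiplication modulo $z^m$, is denoted by $\R_m[z]$. The \emph{order} of a nonzero series is the lowest degree that occurs in it. Elements with different orders are linearly independent. Hence a subspace of $\R_m[z]$ with elements of all orders $0,\ldots,m-1$ is the whole space.

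\textbf{Exponential Polynomials} An exponential polynomial is a function on $\Z$ of the form $u(g)=\sum_\lambda p_\lambda(g)\lambda^g$. The sum runs over finitely many nonzero complex numbers $\lambda$, called the \emph{bases}, and the $p_\lambda$ are polynomials. These functions are closed under sums, products and substitutions $g\mapsto a+qg$. If $V$ is an invertible matrix, the entries of $V^g$ are exponential polynomials whose bases are eigenvalues of $V$. The functions $g^i\lambda^g$ are linearly independent on every half-line. Consequently, if $u$ vanishes on an infinite arithmetic progression, it vanishes on the whole residue class of that progression.

\textbf{Zeros} The Skolem--Mahler--Lech theorem~\cite{lech53} states that the set $\{g\ge0:u(g)=0\}$ is the union of a finite set and finitely many infinite arithmetic progressions. It implies
\begin{align}
\label{eq:factorial}
u(0)\ne0\quad\Longrightarrow\quad u(j!)\ne0\ \text{ for all sufficiently large } j.
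\end{align}
Indeed, $u$ vanishes on the whole class $a+q\Z$ of each progression. So $q$ does not divide $a$, and the class contains no $j!$ with $j\ge q$.

\section{Problem Formulation}
\label{sec:problem}

We use the model of~\cite{mb14}, writing $n$ and $m$ for their $n_x$ and $n_d$. At time $t$ there is a state $x_t\in\{1,\ldots,n\}$, where $n\ge2$, a remaining duration $d_t\in\{1,\ldots,m\}$, and an observation $o_t\in\{1,\ldots,n_o\}$. The pair $(x_t,d_t)$ is a Markov chain. If $d_t>1$, it moves to $(x_t,d_t-1)$. If $d_t=1$, a new visit begins, and it moves to $(y,d)$ with probability $A_{x_ty}D(d,y)$. Given this chain, the observations are independent and $o_t$ has distribution $O(\cdot,x_t)$.

\medskip
\noindent\textbf{Assumptions}
\begin{enumerate}
\item[$A1$.] The stochastic matrix $A$ is invertible and irreducible.
\item[$A2$.] $D(d,x)>0$ for all $d$ and $x$.
\item[$A3$.] $O$ has rank $n$.
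\end{enumerate}
These hold throughout. In~\cite{mb14} the first assumption can also be read as requiring $A$ to have positive entries. Our results hold under either reading, because the matrices in our lower bounds are positive.

A \emph{schedule} is a finite nonempty set $S$ of nonnegative integers. Let $F_S$ be the $n_o^{|S|}\times nm$ matrix of the probabilities $p\big((o_s)_{s\in S}\mid x_0,d_0\big)$. We call $S$ \emph{complete} if $\rank F_S=nm$, and we study
\[
\ell^*=\min\{|S|: S\text{ is complete}\}.
\]
In this notation, Theorem~1 of~\cite{mb14} asserts that the schedule $\{\max(0,m-n^i):0\le i<\ell\}$ gives rank $\min(n^\ell,nm)$. Their tensor conditions on $(x_{t-1},d_{t-2})$ and starts at time $t$. It differs from $F_S$ by invertible factors, so it has the same rank.

\subsection{HSMM in Power Series Notation}

Let $V$ be the transition matrix of $(x_t,d_t)$. It acts on functions $f(x,d)$ by
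\[
(Vf)(x,d)=f(x,d-1)\quad(d>1),\qquad (Vf)(x,1)=\sum_{y,d}A_{xy}D(d,y)f(y,d).
\]
Let $P_x$ be multiplication by the indicator of state $x$. We identify $f$ with the vector of polynomials $\sum_df(\cdot,d)z^{m-d}\in\R_m[z]^n$, so that $P_x$ is the projection on component $x$. Put
\[
\Delta_d=\diag D(d,\cdot),\qquad \Delta(z)=\sum_{d=1}^m\Delta_dz^d .
\]
The \emph{extension} of $f$ is the vector series $h=\sum_{j\ge0}h_jz^j$ defined by
\begin{align}
\label{eq:rec}
[h]_m=f,\qquad h_j=A\sum_{d=1}^m\Delta_dh_{j-d}\quad(j\ge m).
\end{align}
This is the usual Markov renewal equation~\cite{cinlar69}. By the definition of $V$, its powers slide a window along the extension:
\begin{align}
\label{eq:window}
V^gf=\sum_{j=0}^{m-1}h_{g+j}z^j\qquad(g\ge0).
\end{align}
We also need the renewal series
\begin{align}
\label{eq:R}
R=(I-A\Delta)^{-1}A=\sum_{i\ge0}(A\Delta)^iA=A+zA\Delta_1A+\cdots,\qquad R^{-1}=A^{-1}-\Delta .
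\end{align}
Every entry of $R$ is a nonzero series, since $A$ is irreducible and all terms have nonnegative coefficients.

\begin{lemma}
\label{lem:series}
There is an invertible linear map $\Gamma$ on $\R_m[z]^n$, commuting with every $P_x$, such that the extension $h$ of any $f$ satisfies
\begin{align}
h&=(I-A\Delta)^{-1}\big[(I-A\Delta)f\big]_m,\label{eq:ext1}\\
\sum_{j\ge0}h_{m+j}z^j&=R\cdot(\Gamma f).\label{eq:ext2}
\end{align}
In particular, $V$ is invertible, and as operators on $\R_m[z]^n$,
\begin{align}
\label{eq:conj}
V^mP_xV^{-m}=RP_xR^{-1}.
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:rec}, the series $(I-A\Delta)h$ has no terms of degree at least $m$. This gives~\eqref{eq:ext1}. Next, define
\[
\Gamma f=\sum_{j=0}^{m-1}z^j\sum_{d=j+1}^m\Delta_dh_{m+j-d}.
\]
The coefficient of $z^j$ is $\Delta_mh_j$ plus terms in $h_{j+1},\ldots,h_{m-1}$, so $\Gamma$ is invertible. It commutes with $P_x$ because each $\Delta_d$ is diagonal. Multiplying the recurrence by $A^{-1}$ gives $(A^{-1}-\Delta)\sum_jh_{m+j}z^j=\Gamma f$, which is~\eqref{eq:ext2}. By~\eqref{eq:window} we get $V^m=R\Gamma$, and~\eqref{eq:conj} follows.
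\end{proof}

As in~\cite{mb14}, $F_S$ is the product of $O^{\otimes|S|}$ and the matrix $p\big((x_s)_{s\in S}\mid x_0,d_0\big)$. By $A3$, this matrix and $F_S$ have the same row space, which we denote by $W(S)\subseteq\R_m[z]^n$. In particular $\rank F_S\le n^{|S|}$. Translating $S$ by $g$ replaces $W(S)$ by $V^gW(S)$ and preserves the rank. We therefore assume from now on that $\min S=0$, and call $\max S$ the \emph{span} of $S$.

The Markov property gives
\begin{align}
\label{eq:step}
W(\{0\})=\sum_x\R\,P_x\one,\qquad W\big(\{0\}\cup(g+S)\big)=\sum_xP_xV^gW(S)\quad(g\ge1),
\end{align}
where $\one$ is the constant function. Thus $W(S)$ is the direct sum of its components $W_x(S)\subseteq\R_m[z]$. The schedule is complete exactly when every component has dimension $m$.

\subsection{Summary of Results}

In Section~\ref{sec:inference} we verify that completeness is necessary as well as sufficient for the spectral formula to be exact. The rest of the paper determines how large $\ell^*$ can be. Table~\ref{tab:summary} lists the answers. We also show, in Theorem~\ref{thm:uniform}, that long gaps cannot be avoided. For a model with uniform durations, every complete schedule of size $O(\log m)$ has span $\Omega(m^2/\log m)$.

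\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Class of models & Largest value of $\ell^*$ & Result\\
\hline
All models, $n\ge3$ & between $\frac12\sqrt m$ and $\sqrt{8m}$ & Theorem~\ref{thm:main}\\
Non-resonant models, $n\ge2$ & $1+\lceil\log_2m\rceil$ & Theorems~\ref{thm:nonres} and~\ref{thm:uniform}\\
Almost all models, $n\ge2$ & $1+\lceil\log_nm\rceil$ & Theorem~\ref{thm:nonres}\\
\hline
\end{tabular}
\caption{Number of observations needed for rank $nm$ under assumptions $A1$--$A3$.}
\label{tab:summary}
\end{table}

\section{Spectral Inference from a Pair of Schedules}
\label{sec:inference}

Suppose in this section that the process is stationary. For schedules $S_-$ and $S_+$, form the matrices
\[
M=p\big((o_{-s})_{s\in S_-};\,(o_{1+s})_{s\in S_+}\big),\qquad
M_o=p\big((o_{-s})_{s\in S_-};\,o_1=o;\,(o_{2+s})_{s\in S_+}\big),
\]
with rows indexed by the past and columns by the future. The standard observable representation~\cite{jaeger00,hkz12} is
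\begin{align}
\label{eq:spectral}
\hat p(o_1,\ldots,o_T)=\one^{\top}MM^\dagger M_{o_1}M^\dagger\cdots M_{o_T}M^\dagger M\one ,
\end{align}
where $\dagger$ denotes the pseudo-inverse. The algorithm of~\cite{mb14} splits each step into further factors, but it too passes through the inverse of such a matrix $M$ at every step.

Let $\nu$ be the stationary distribution of $A$. The \emph{reversed model} has the same $D$ and $O$, and has transition matrix $\bar A_{xy}=\nu_yA_{yx}/\nu_x$. It again satisfies $A1$--$A3$.

\begin{theorem}
\label{thm:inference}
Formula~\eqref{eq:spectral} gives the probability of every sequence if and only if $S_+$ is complete for the model and $S_-$ is complete for the reversed model.
\end{theorem}

The proof, given in Appendix~\ref{app:inference}, is the usual Hankel rank argument. It shows that an incomplete schedule produces wrong probabilities even from exact moments.

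\section{Rank Analysis in the Worst Case}
\label{sec:worst}

We first describe the schedule. Let $k=\lceil\sqrt{m/2}\,\rceil$ and $S_0=\{0\}\cup\{m-ik:1\le i<m/k\}$. For an integer $N>m$, put
\begin{align}
\label{eq:schedule}
S(N)=\{iN,\ iN+m:0\le i\le k-2\}\ \cup\ \big((k-1)N+S_0\big).
\end{align}
For example, $m=20$ gives the eleven times
\[
0,\ 20,\ N,\ N+20,\ 2N,\ 2N+20,\ 3N,\ 3N+4,\ 3N+8,\ 3N+12,\ 3N+16.
\]
Our main result is the following.

\begin{theorem}
\label{thm:main}
\begin{enumerate}
\item[(a)] The schedule $S(N)$ has at most $\sqrt{8m}$ elements. For every model satisfying $A1$--$A3$, the schedule $S(j!)$ is complete for all sufficiently large $j$. Hence $\ell^*\le\sqrt{8m}$.
\item[(b)] For every $n\ge3$ and $m\ge1$ there is a model satisfying $A1$--$A3$, with all entries of $A$ positive, such that every schedule $S$ of size $\ell$ has
\[
\rank F_S\le n\,\ell(4\ell-3).
\]
For this model $\ell^*>\frac12\sqrt m$.
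\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:inference}, this shows that the smallest table $M$ for which~\eqref{eq:spectral} is exact has $n_o^{\Theta(\sqrt m)}$ entries in the worst case. The threshold for $j$ in part~(a) depends on the model. The next statement, proved in Appendix~\ref{app:oblivious}, removes the need to know it.

\begin{corollary}
\label{cor:oblivious}
There are integers $N_1<N_2<\cdots$, depending only on $n$ and $m$, such that for every model at most $n(n+m)$ of the schedules $S(N_i)$ are incomplete. If $i$ is uniform on $\{1,\ldots,\lceil n(n+m)/\epsilon\rceil\}$, then $S(N_i)$ is complete with probability at least $1-\epsilon$.
\end{corollary}

We prove the two parts of Theorem~\ref{thm:main} in turn.

\subsection{Construction of a Complete Schedule}

The idea is to analyze~\eqref{eq:schedule} at the inadmissible value $N=0$. There the schedule moves $m$ steps forward and then $m$ steps backward in time. This has no probabilistic meaning, but by~\eqref{eq:conj} it has a simple algebraic one. For a subspace $W$ and any integer $N$, define
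\[
\Phi_N(W)=\sum_{x,y}P_yV^mP_xV^{N-m}W .
\]
By~\eqref{eq:step}, we have $W(S(N))=\Phi_N^{k-1}(W(S_0))$ for $N>m$.

\begin{lemma}
\label{lem:baby}
Let $W$ be the direct sum of its components $W_y$. Then $\Phi_0(W)\supseteq W$. If every $W_y$ has an element of order $r$, where $r<m-1$, then every component of $\Phi_0(W)$ has an element of order $r+1$.
\end{lemma}

\begin{proof}
The inclusion follows from $\sum_xP_x=I$. By~\eqref{eq:conj}, component $y$ of $\Phi_0(W)$ contains
\begin{align}
\label{eq:mult}
R_{yx}\,(R^{-1})_{xy'}\,W_{y'}\qquad\text{for all } x \text{ and } y'.
\end{align}
Fix $y$. We distinguish two cases.

Suppose that row $y$ of $A$ is positive. Column $y$ of $A^{-1}$ has a nonzero entry in some row $x\ne y$. Otherwise the $y$th unit vector would be an eigenvector of $A$, and $y$ could not be entered from any other state. By~\eqref{eq:R}, the entry $(R^{-1})_{xy}$ is a nonzero constant, and the coefficient of $z$ in $R_{yx}$ is $(A\Delta_1A)_{yx}>0$. So for $\psi=R_{yx}(R^{-1})_{xy}$, the series $\psi-\psi(0)$ has order one. Component $y$ contains both $W_y$ and $\psi W_y$, and therefore contains $(\psi-\psi(0))W_y$.

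Suppose instead that row $y$ has a zero. By irreducibility, some transition leads from the support of this row to a state $x$ outside it. Then $A_{yx}=0$ and $(A\Delta_1A)_{yx}>0$, so $R_{yx}$ has order one. Choose $y'$ with $(A^{-1})_{xy'}\ne0$. The multiplier in~\eqref{eq:mult} then has order one.

In both cases, multiplying an element of order $r$ by a series of order one gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The size of $S(N)$ is $2(k-1)+\lceil m/k\rceil$. If $k=1$, this is $m\le2$. If $k\ge2$, it is less than
\[
2k+\frac mk-1=\sqrt{8m}+\frac2k\Big(k-\sqrt{m/2}\Big)^2-1<\sqrt{8m}.
\]

Each $W_y(S_0)$ contains the constant function, which has order $0$. For $s=m-ik$ with $1\le i<m/k$, it also contains the function $d\mapsto p(x_s\ne y\mid x_0=y,d_0=d)$. This function vanishes for $d>s$ and equals $1-A_{yy}>0$ at $d=s$, so it has order $ik$. Thus every multiple of $k$ below $m$ occurs as an order in every component of $W(S_0)$. By Lemma~\ref{lem:baby}, $k-1$ applications of $\Phi_0$ supply all the remaining orders. Hence $\Phi_0^{k-1}(W(S_0))=\R_m[z]^n$.

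The space $\Phi_N^{k-1}(W(S_0))$ is spanned by a finite list of vectors whose entries are exponential polynomials in $N$. We have shown that some $nm\times nm$ determinant $u(N)$ formed from this list satisfies $u(0)\ne0$. By~\eqref{eq:factorial}, $u(j!)\ne0$ for all large $j$.
\end{proof}

\subsection{A Model with No Short Complete Schedule}
\label{sec:hard}

Let $Q$ be a polynomial with $Q(0)\ne0$. We say that a series has \emph{type} $Q$ if it can be written as
\[
\sum_{i\ge0}z^{im}\,\frac{p_i(z)}{Q(z)}\qquad\text{with polynomials $p_i$ of degree at most }\deg Q .
\]
The following bound is proved in Appendix~\ref{app:pieces}. Under its hypotheses, the rows of $F_S$ are piecewise exponential polynomials in $d$. Each further observation adds at most one piece, and adds a controlled amount to the dimension of each piece.

\begin{lemma}
\label{lem:pieces}
Suppose that the entries of $I-A\Delta$ have type $Q_0$. Suppose also that, for each $g\ge1$, the entries of $(I-A\Delta)^{-1}$ agree modulo $z^{g+m}$ with series of type $Q_g$. If $S$ has $\ell$ elements with consecutive gaps $g_1,\ldots,g_{\ell-1}$, then for every $x$,
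\[
\dim W_x(S)\le\ell\Big(1+\sum_{i=1}^{\ell-1}\deg(Q_0Q_{g_i})\Big).
\]
\end{lemma}

To defeat arbitrarily long gaps, we need a model in which $Q_g$ does not depend on $g$. This is easy if $A2$ is dropped. When every visit lasts exactly $m$ steps, we can take $Q_0=Q_g=1$, and the proof of the lemma gives $\ell^*\ge m$. The difficulty is to obtain the same periodic structure when every transition and every duration has positive probability.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{A determinant identity.} Put $w=(z/26)^m$ and $\tau=z/(26-z)$, and let
\[
C=\frac12\begin{bmatrix}11&1&-7\\7&1&-5\\10&2&-6\end{bmatrix},\qquad
t_i(z)=w+\gamma_i\sum_{d=1}^m(z/26)^d,\qquad(\gamma_1,\gamma_2,\gamma_3)=(1,25,-2).
\]
The coefficients of $z,\ldots,z^m$ are positive in $t_1$ and $t_2$ and negative in $t_3$. These signs match those of the columns of $C$. We also have
\[
t_i=w+\gamma_i(1-w)\tau,\qquad 1-t_i=(1-w)(1-\gamma_i\tau),\qquad 9t_1-t_2-8t_3=0 .
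\]
The three principal $2\times2$ minors of $C$ equal $1$, and so does $\det C$. Expanding in principal minors gives
\begin{align}
\label{eq:det}
\det\big(I-C\diag(t_1,t_2,t_3)\big)=\prod_{i=1}^3(1-t_i)-\frac{9t_1-t_2-8t_3}{2}=(1-w)^3\prod_{i=1}^3(1-\gamma_i\tau).
\end{align}
In the terminology of~\cite{mt52}, the matrices $C$ and $C\diag(\gamma)$ have property~L. Note that
\[
\prod_{i=1}^3(1-\gamma_i\tau)=\frac{Q(z)}{(26-z)^3},\qquad Q(z)=(26-2z)(26-26z)(26+z).
\]

\emph{Extension to $n$ states.} Assign $n-2$ states to class $1$, and one state to each of the classes $2$ and $3$. Write $c(x)$ for the class of $x$ and $n_i$ for the size of class $i$. Define $n\times n$ matrices
\[
\tilde C_{xy}=I_{xy}+\frac{(C-I)_{c(x)c(y)}}{n_{c(y)}},\qquad K_{xy}(z)=\tilde C_{xy}\,t_{c(y)}(z).
\]
Since $C_{11}>1$, the columns of $\tilde C$ in classes $1$ and $2$ are positive, and the column in class $3$ is negative. So every entry of $K$ has positive coefficients at $z,\ldots,z^m$. On vectors that are constant on classes, $\tilde C$ acts as $C$. On vectors supported on class $1$ with sum zero, it acts as the identity. Hence $\tilde C$ is invertible, and in a basis independent of $z$,
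\begin{align}
\label{eq:split}
K(z)\ \sim\ C\diag(t_1,t_2,t_3)\ \oplus\ t_1I_{n-3}.
\end{align}

\emph{Normalization.} By~\eqref{eq:det} and~\eqref{eq:split}, $\det(I-K(z))$ is nonzero for $0\le z<1$ and vanishes at $z=1$. For $z\ge0$, the spectral radius of $K(z)$ is an eigenvalue. It is continuous in $z$ and equals $0$ at $z=0$. It is therefore less than $1$ on $[0,1)$ and equal to $1$ at $z=1$. By the Perron--Frobenius theorem, there is a positive vector $v$ with $K(1)v=v$. Define the model by
\[
A_{xy}=\frac{K_{xy}(1)\,v_y}{v_x},\qquad \sum_{d=1}^mD(d,y)z^d=\frac{t_{c(y)}(z)}{t_{c(y)}(1)},
\]
with any $O$ satisfying $A3$. Then $A$ is stochastic, positive and invertible, and $A2$ holds. Moreover,
\[
A\Delta(z)=\diag(v)^{-1}K(z)\diag(v).
\]

\emph{The rank bound.} The entries of $I-A\Delta$ have type $26-z$. By~\eqref{eq:det}, \eqref{eq:split} and Cramer's rule, each entry of $(I-A\Delta)^{-1}$ is a linear combination of
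\[
\frac{\tau^j}{\prod_i(1-\gamma_i\tau)}=\frac{z^j(26-z)^{3-j}}{Q(z)},\qquad j=0,1,2,
\]
with coefficients that are power series in $w$. These entries thus have type $Q$. We apply Lemma~\ref{lem:pieces} with $Q_0=26-z$ and $Q_g=Q$ for all $g$. It gives $\dim W_x(S)\le\ell(4\ell-3)$. A complete schedule must therefore have $m\le\ell(4\ell-3)<4\ell^2$.
\end{proof}

\section{Rank Analysis of Non-Resonant Models}
\label{sec:nonres}

We call a model \emph{non-resonant} if no ratio of two distinct eigenvalues of $V$ is a root of unity. Repeated eigenvalues are allowed. By~\eqref{eq:window}, $Vf=\lambda f$ holds exactly when the extension of $f$ satisfies $h_j=\lambda^jh_0$. So by~\eqref{eq:rec}, the eigenvalues of $V$ are the reciprocals of the roots of $\det(I-A\Delta(z))$. The model of Section~\ref{sec:hard} has the eigenvalue $\zeta/26$ for every $m$th root of unity $\zeta\ne1$. The next theorem shows that any model needing more than logarithmically many observations must be resonant.

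\begin{theorem}
\label{thm:nonres}
\begin{enumerate}
\item[(a)] Every non-resonant model has $\ell^*\le1+\lceil\log_2m\rceil$. The gaps of a complete schedule of this size can be chosen one at a time, from last to first, with only finitely many values excluded at each choice.
\item[(b)] For Lebesgue almost all $(A,D)$, the model is non-resonant and $\ell^*=1+\lceil\log_nm\rceil$.
\end{enumerate}
\end{theorem}

To see that part~(a) is sharp, consider the \emph{uniform model}
\[
D(d,x)=\frac1m,\qquad A=\theta I+\frac{1-\theta}{n}\one\one^{\top},\qquad0<\theta<1 .
\]

\begin{theorem}
\label{thm:uniform}
In the uniform model, every schedule $S$ of size $\ell$ and span $s$ has
\[
\rank F_S\le n\min\big\{2^{\ell-1},\ \ell(5\ell+2s/m)\big\}.
\]
In particular, a complete schedule of size $\ell\le\sqrt{m/10}$ has span at least $m^2/(4\ell)$. If $\theta$ is transcendental, the model is non-resonant and $\ell^*=1+\lceil\log_2m\rceil$.
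\end{theorem}

Both theorems are proved in Appendix~\ref{app:nonres}. As an illustration, take $n=3$ and $m=20$, the example for which~\cite{mb14} claims rank $60$ from four observations. In the uniform model, any four observations give rank at most $24$. The gap in their argument is in the proof of their Theorem~4. It uses their Lemma~8 to produce a new independent column at each multiplication by the transition matrix. That lemma requires the vectors being combined to be independent, and in this application they need not be.

\section{Conclusion}
\label{sec:conclusion}

We determined, up to an absolute constant, how many observations the spectral representation of an HSMM with at least three states needs in the worst case. The answer is the square root of the maximum state persistence. For non-resonant models the worst case is logarithmic with base two, and the count proposed in~\cite{mb14} is correct for almost all models when the gaps are chosen freely.

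Two questions remain open. For two states, our results only place the worst case between $1+\lceil\log_2m\rceil$ and $\sqrt{8m}$. We also do not know whether $O(\sqrt m)$ observations can always be placed within a span polynomial in $m$.

\section*{Appendix}
\appendix

\section{Analysis of the Rank Structure}

\subsection{Piecewise Structure of the Rows}
\label{app:pieces}

Let $\sigma$ be the shift $\sigma\phi=(\phi-\phi(0))/z$. For a polynomial $Q$ with $Q(0)\ne0$, let
\[
\mathcal F(Q)=\{p/Q:\deg p<\deg Q\}.
\]
This space has dimension $\deg Q$. It is closed under $\sigma$, because $(p-\phi(0)Q)/z$ has degree less than $\deg Q$ when $\phi=p/Q$.

Let $B\subseteq\Z$ be a union of $\beta$ residue classes modulo $m$, one of which is $m\Z$. Define the vector space
\[
\mathcal G(B,Q)=\Big\{\sum_{b\in B,\ b\ge0}z^b\phi_b:\ \phi_b\in\mathcal F(Q)\Big\}.
\]

\begin{lemma}
\label{lem:closure}
\begin{enumerate}
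\item[(i)] The truncation $[\,\cdot\,]_m$ maps $\mathcal G(B,Q)$ into itself, and its image has dimension at most $\beta\deg Q$.
\item[(ii)] Multiplication by a series of type $Q'$ maps $\mathcal G(B,Q)$ into $\mathcal G(B,QQ')$.
\item[(iii)] The shift $\sigma^g$ maps $\mathcal G(B,Q)$ into $\mathcal G\big((B-g)\cup m\Z,\,Q\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), only the $\beta$ terms with $b<m$ survive truncation. For these, $[z^b\phi]_m=z^b\phi-z^m\sigma^{m-b}\phi$, and $m\in B$. For (ii), $B$ is closed under adding $m$, and $(p/Q')\mathcal F(Q)\subseteq\mathcal F(QQ')$ when $\deg p\le\deg Q'$. For (iii), $\sigma^g(z^b\phi)$ equals $z^{b-g}\phi$ if $b\ge g$, and equals $\sigma^{g-b}\phi$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
By~\eqref{eq:window} and~\eqref{eq:ext1},
\[
V^gf=\Big[\sigma^g\Big((I-A\Delta)^{-1}\big[(I-A\Delta)f\big]_m\Big)\Big]_m .
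\]
The right side depends on $(I-A\Delta)^{-1}$ only modulo $z^{g+m}$. Suppose that all components of $f$ lie in $\mathcal G(B,Q)$. By Lemma~\ref{lem:closure}, all components of $V^gf$ lie in $\mathcal G\big((B-g)\cup m\Z,\,QQ_0Q_g\big)$.

The components of $\one$ equal $[1/(1-z)]_m$, which lies in $\mathcal G(m\Z,1-z)$. Applying~\eqref{eq:step} once for each gap, we obtain
\[
W_x(S)\subseteq\mathcal G\Big(B,\ (1-z)\prod_{i=1}^{\ell-1}Q_0Q_{g_i}\Big)
\]
for a set $B$ of at most $\ell$ residue classes. Elements of $W_x(S)$ equal their own truncations, so Lemma~\ref{lem:closure}(i) gives the bound.
\end{proof}

\subsection{Choice of the Gap without Knowledge of the Model}
\label{app:oblivious}

\begin{proof}[Proof of Corollary~\ref{cor:oblivious}]
Completeness depends only on $(A,D)$. Let $\Theta\subseteq\R^{n(n+m)}$ be the set of pairs satisfying $A1$ and $A2$, with the induced Zariski topology. This is a Noetherian space of dimension at most $n(n+m)$. The set $Z(N)\subseteq\Theta$ on which $S(N)$ is incomplete is closed, since it is defined by the vanishing of minors.

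Suppose that $N_1,\ldots,N_r$ have been chosen. For $J\subseteq\{1,\ldots,r\}$ let $Z_J=\bigcap_{i\in J}Z(N_i)$, with $Z_\emptyset=\Theta$. Pick one point in each irreducible component of each nonempty $Z_J$. There are finitely many such points. By Theorem~\ref{thm:main}(a), we can choose a larger factorial $N_{r+1}$ such that $Z(N_{r+1})$ contains none of them. Intersecting a nonempty $Z_J$ with $Z(N_{r+1})$ then lowers its dimension or makes it empty.

By induction, $\dim Z_J\le n(n+m)-|J|$ whenever $Z_J$ is nonempty. So no model lies in more than $n(n+m)$ of the sets $Z(N_i)$.
\end{proof}

\subsection{Analysis of Non-Resonant Models}
\label{app:nonres}

We need a version of the classical independence criterion based on the Casoratian
\[
\Cas(u_1,\ldots,u_r)(g)=\det\big[u_i(g+j-1)\big]_{i,j=1}^r .
\]

\begin{lemma}
\label{lem:cas}
Let $\Lambda$ be a finite set of nonzero complex numbers in which no ratio of distinct elements is a root of unity. If $u_1,\ldots,u_r$ are linearly independent exponential polynomials with bases in $\Lambda$, then their Casoratian vanishes at only finitely many $g\ge0$.
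\end{lemma}

\begin{proof}
The group generated by $\Lambda$, taken modulo roots of unity, is free abelian of finite rank and so embeds in $(\R,+)$. This gives a homomorphism $\omega$ to $\R$ that is injective on $\Lambda$. Let $v_i=p_i(g)\lambda_i^g$ be the term of $u_i$ whose base has the largest value of $\omega$.

We may assume that the $v_i$ are linearly independent. Indeed, a dependence among them can be taken to involve a single base. The same combination of the $u_i$ can then replace one $u_i$, and this lowers $\omega(\lambda_i)$. The process terminates, and it changes the Casoratian by a nonzero constant factor.

We claim that $\Cas(v_1,\ldots,v_r)$ is not identically zero. Otherwise, let $s\ge2$ be minimal with $\Cas(v_1,\ldots,v_s)\equiv0$. Then $\Cas(v_1,\ldots,v_{s-1})$ is a nonzero polynomial times an exponential, so it is nonzero for all large $g$. For such $g$ there are numbers $c_i(g)$ with
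\[
v_s(g+j)=\sum_{i<s}c_i(g)\,v_i(g+j),\qquad j=0,\ldots,s-1 .
\]
The vectors $c(g)$ and $c(g+1)$ solve the same nonsingular system at the points $g+1,\ldots,g+s-1$, so they are equal. Thus $v_s$ is a fixed combination of $v_1,\ldots,v_{s-1}$ on a half-line, which is a contradiction.

Put $\mu=\prod_i\lambda_i$. By multilinearity and the claim, $\Cas(u_1,\ldots,u_r)$ equals $p(g)\mu^g$ with $p\ne0$, plus terms whose bases $\mu'$ have $\omega(\mu')<\omega(\mu)$. In particular $\mu'^q\ne\mu^q$ for every $q\ge1$. So the Casoratian does not vanish on any infinite arithmetic progression, and the Skolem--Mahler--Lech theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonres}]
For a state $x$, let $H_xf$ be the sequence $(h_j(x))_{j\ge0}$, that is, component $x$ of the extension of $f$. By~\eqref{eq:window}, it is an exponential polynomial whose bases are eigenvalues of $V$. By~\eqref{eq:step}, the space $W_x(\{0\}\cup(g+S))$ consists of the windows of length $m$, starting at $g$, of the sequences in $H_xW(S)$. For a non-resonant model, Lemma~\ref{lem:cas} therefore gives
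\begin{align}
\label{eq:grow}
\dim W_x\big(\{0\}\cup(g+S)\big)=\min\{m,\ \dim H_xW(S)\}
\end{align}
for all $x$ and all but finitely many $g\ge1$.

(a) Fix $y\ne x$. We show that $H_x$ is injective on functions supported on the states $x$ and $y$. Let $f$ be such a function with $H_xf=0$. The first $m$ terms of $H_xf$ are the values of $f$ on state $x$, so $f=P_yf$. Hence $\Gamma f=P_y\Gamma f$. Component $x$ of~\eqref{eq:ext2} now reads $R_{xy}\cdot(\Gamma f)_y=0$. This is an identity of power series, without truncation, and $R_{xy}\ne0$. So $\Gamma f=0$ and $f=0$.

It follows that $\dim H_xW(S)\ge\dim W_x(S)+\dim W_y(S)$. By~\eqref{eq:grow}, each new observation at least doubles $\min_x\dim W_x$ or brings it to $m$. This minimum equals $1$ for $S=\{0\}$, so $\lceil\log_2m\rceil$ further observations suffice.

(b) Let $\chi$ be the characteristic polynomial of $V$, and let $\zeta\ne1$ be a root of unity. The resultant of $\chi(\lambda)$ and $\chi(\zeta\lambda)$ is a polynomial in $(A,D)$. It is nonzero at any non-resonant model, and the proof of Theorem~\ref{thm:uniform} below exhibits one without using part~(b). There are countably many $\zeta$, so almost all models are non-resonant.

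Next, the determinant of the map $f\mapsto(h_0(x),\ldots,h_{nm-1}(x))$ is a polynomial in $(A,D)$. Evaluate it at the boundary point where $A$ is a cyclic permutation and $\Delta=z^mI$. There $h_j(x)=h_{j-m}(x+1)$, with states taken modulo $n$, so the map permutes coordinates. The polynomial is thus nonzero, and for almost all models every $H_x$ is injective.

For these models $\dim H_xW(S)=\sum_y\dim W_y(S)$. By~\eqref{eq:grow}, the dimensions grow by a factor $n$ until they reach $m$. Hence $\ell^*\le1+\lceil\log_nm\rceil$. The reverse inequality follows from $\rank F_S\le n^{|S|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{First bound.} The matrix $V$ commutes with all permutations of the states. So all diagonal blocks of $V^g$ equal one matrix $V'$, and all off-diagonal blocks equal one matrix $V''$. By~\eqref{eq:step} and induction, the components of $W(S)$ are all equal, and a new observation replaces $W_x$ by $V'W_x+V''W_x$. Hence $\dim W_x(S)\le2^{\ell-1}$.

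\emph{Second bound.} Here $\Delta=\delta I$ with
\[
\delta(z)=\frac{z+\cdots+z^m}{m}=\frac{z(1-z^m)}{m(1-z)},
\]
so we may take $Q_0=1-z$. The matrix $A$ is diagonalizable with eigenvalues $1$ and $\theta$. The entries of $(I-A\Delta)^{-1}$ are therefore linear combinations of the two series
\[
\frac1{1-a\delta}=\sum_{i\ge0}z^{im}\,\frac{m(1-z)(-az)^i}{\big(m-(m+a)z\big)^{i+1}},\qquad a\in\{1,\theta\}.
\]
Modulo $z^{g+m}$, only the terms with $i\le\lceil g/m\rceil$ matter. We may thus take $Q_g$ of degree $2\lceil g/m\rceil+2\le2g/m+4$. Lemma~\ref{lem:pieces} gives $\dim W_x(S)\le\ell(5\ell+2s/m)$. If $S$ is complete and $5\ell^2\le m/2$, it follows that $2\ell s/m\ge m/2$, which is the bound on the span.

\emph{Non-resonance.} The eigenvalues of $V$ are the reciprocals of the solutions of $\delta(z)=1$ and $\delta(z)=1/\theta$. Let $\theta$ be transcendental. Suppose that $z$ and $\zeta z$ are both solutions, where $\zeta\ne1$ is a root of unity. Solutions of the first equation are algebraic and solutions of the second are not. So $z$ and $\zeta z$ solve the same equation. Then $z$ is a root of $\delta(z)-\delta(\zeta z)$, a nonzero polynomial with algebraic coefficients. Hence $z$ is algebraic, and both numbers solve $\delta=1$.

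Both are therefore roots of $z^{m+1}-(m+1)z+m$, and so are algebraic integers. Subtracting the two equations gives
\[
z^m\eta=m+1,\qquad\eta=1+\zeta+\cdots+\zeta^m .
\]
Thus $z$ divides $m+1$ in the ring of algebraic integers. It also divides $m=z(m+1-z^m)$, so it is a unit. Then $\eta/(m+1)=z^{-m}$ is a nonzero algebraic integer. But all its conjugates have modulus less than $1$, because $\zeta\ne1$. This is impossible, so the model is non-resonant. The value of $\ell^*$ now follows from the first bound and Theorem~\ref{thm:nonres}(a).
\end{proof}

\section{Past Observations and Exactness of Inference}
\label{app:inference}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
Let $a_t$ be the number of steps spent in the current visit up to and including time $t$. The chain $(x_t,a_t,d_t)$ has stationary distribution $c\,\nu_xD(a+d-1,x)$, where $c$ is a normalizing constant and $D(e,x)=0$ for $e>m$. A finite path of this chain that meets visits to $y_1,\ldots,y_r$, of total lengths $e_1,\ldots,e_r$, has probability
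\[
c\,\nu_{y_1}\prod_{i<r}A_{y_iy_{i+1}}\prod_{i\le r}D(e_i,y_i)
=c\,\nu_{y_r}\prod_{i<r}\bar A_{y_{i+1}y_i}\prod_{i\le r}D(e_i,y_i).
\]
Hence $(x_{-t},a_{-t})_{t\ge0}$ is the latent chain of the reversed model, and it is independent of $d_0$ given $(x_0,a_0)$.

Let $G$ be the $nm\times nm$ matrix of joint probabilities of $(x_0,a_0)$ and $(x_0,d_0)$. It is block diagonal. Block $x$ is anti-triangular with anti-diagonal entries $c\,\nu_xD(m,x)>0$, so $G$ is invertible. Write $F=F_{S_+}$, and let $\bar F$ be the matrix of $S_-$ in the reversed model. Put $U=\bar FGV$ and $\Omega_o=\sum_xO(o,x)P_x$. Conditioning on $(x_1,d_1)$ gives
\[
M=UF^{\top},\qquad M_o=U\Omega_oVF^{\top}.
\]
Thus $\rank M=nm$ exactly when both schedules are complete.

Suppose that they are. Cancelling the full-rank factors in $MM^\dagger M=M$ gives $F^{\top}M^\dagger U=I$. So~\eqref{eq:spectral} equals $(\one^{\top}U)\,\Omega_{o_1}V\cdots\Omega_{o_T}V\one$. Since $\one^{\top}U$ is the distribution of $(x_1,d_1)$, this is $p(o_1,\ldots,o_T)$.

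For the converse, consider the Hankel matrix $[p(\alpha\beta)]$, indexed by finite observation sequences $\alpha$ and $\beta$. By Theorem~\ref{thm:main}(a), the model and its reversal both have complete schedules. The table of that pair of schedules has rank $nm$, and it is obtained by summing rows and columns of the Hankel matrix. So the Hankel matrix has rank at least $nm$. On the other hand, the matrix $[\hat p(\alpha\beta)]$ factors through $M^\dagger$. If $\hat p=p$, it follows that $\rank M\ge nm$, and both schedules are complete.
\end{proof}

\end{document}
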